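\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{define}{Definition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Privacy Threshold in Bayesian Time Series Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary who has recorded the past behavior of $n$ users may be able to recognize them in anonymized data traces. Takbiri, Goeckel, Houmansadr, and Pishro-Nik showed that, for i.i.d.\ and Markov users described by $d$ free parameters, perfect anonymity gives way to no privacy when the shorter of the training and observed traces reaches a length of about $n^{2/d}$. We give a short, self-contained proof of both directions. Anonymity follows from an entropy count and a rounding of one user's probabilities. Loss of privacy follows from Chebyshev's inequality, applied to the targeted user alone, and the volume of a cube. The proof also removes the polynomial margins around the threshold and the lower bound on the prior density.
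\end{abstract}

\section{Introduction}
\label{intro}
Connected devices report long time series about their owners, such as the places they visit or the power they consume. A common protection is anonymization, in which names are replaced by random pseudonyms. It leaves the statistics of each trace intact, so an adversary can compare the anonymous traces with labeled records from the past. The question is how long the traces can be before this comparison succeeds.

Optimal matching tests for a fixed number of users are studied in~\cite{matching,Naini2016}. In~\cite{tifs2016,Nazanin_IT}, the number of users grows, and their distributions are drawn from a prior and revealed to the adversary. Li et al.~\cite{Li2017} consider two users and an adversary who has only training traces.

Takbiri et al.~\cite{source} treat $n$ users with training traces of length $l$ and observed traces of length $m$. Let $d=r-1$ for independent and identically distributed (i.i.d.) data with $r$ values, and let $d=|E|-r$ for an $r$-state Markov chain with edge set $E$. Their main result, stated model by model in~\cite[Theorems 1--6]{source}, is that for any $c,c',\alpha>0$, users have perfect anonymity if $\min(m,l)\le cn^{2/d-\alpha}$, and no privacy if $m=cn^{2/d+\alpha}$ and $l=c'n^{2/d+\alpha}$.

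This paper proves all six statements by a simpler route, which differs from the existing one in three ways. First,~\cite{source} imports anonymity from~\cite{tifs2016}, where one finds a crowd of users resembling user $1$ and analyzes the posterior distribution over that crowd. Here no crowd is constructed and no posterior is computed; it suffices to bound the mutual information between the two traces of one user. Second, the no privacy proof in~\cite{source}, like its Gaussian sequel~\cite{gaussian}, uses exponential tail bounds for both traces of every user, and separates in turn the parameters, the training averages, and the observed averages. Here we observe that the estimates for the other users need not be accurate at all: wherever they fall, the independent random parameter of user $1$ is unlikely to lie near them. Third,~\cite{source} only outlines the $r$-state and Markov cases. Here one argument covers every $r$, and Markov chains require no mixing estimates. As a by-product, the factors $n^{\pm\alpha}$ can be replaced by any factors tending to infinity and to zero.

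The tools have the following origins. Our entropy count for the permutation is the one in the database matching converse of Shirani, Garg, and Erkip~\cite[Section VI]{shirani}. Bounding mutual information by rounding a parameter, and using a square-root scale to do so, are classical ideas from universal coding~\cite{dmpw,rissanen}; see also~\cite{yangbarron,tang}, and~\cite{davisson} for the redundancy of Markov sources. The attack is a nearest-neighbor version of the test in~\cite{source}, and such rules are analyzed for Gaussian point clouds in~\cite{knw}. Its analysis has the usual form of a random coding argument~\cite{cover}, and the variance computation for transition counts is also classical~\cite{anderson}. Our contribution is the short proof assembled from these ideas. It takes for granted only elementary probability, the basic entropy inequalities, and the ergodic theorem for finite Markov chains.

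Section~\ref{sec:framework} sets up the model and the two privacy notions. Section~\ref{sec:iid} proves both directions for i.i.d.\ data, Section~\ref{sec:markov} does so for Markov chains, and Section~\ref{conclusion} concludes.

\section{Framework}
\label{sec:framework}
Each user $u\in\{1,\dots,n\}$ has an actual trace and a training trace,
\begin{align*}
\bX_u&=[X_u(1),\dots,X_u(m)]^T,\\
\bW_u&=[W_u(1),\dots,W_u(l)]^T.
\end{align*}
We write $\bX$ and $\bW$ for the two collections of $n$ traces. The lengths are positive integers depending on $n$, and
\[
t=\min(m,l).
\]
Limits are taken as $n\to\infty$. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\|\cdot\|$ is the maximum norm.

\subsection{Models and Metrics}
\textbf{\textit{Data Points Model:}}
Data points lie in $\{0,\dots,r-1\}$, with $r\ge2$ fixed. User $u$ has a parameter $\bp_u\in\mathbb{R}^d$. Given $\bp_u$, the two traces are generated independently by the i.i.d.\ or Markov source with that parameter. The triples $(\bp_u,\bX_u,\bW_u)$ are i.i.d.\ across users, and $\bp_u$ has a fixed density satisfying
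\begin{equation}
f_{\mathbf P}(\mathbf x)\le\delta_2<\infty .
\label{eq:density}
\end{equation}
In~\cite{source} the density is also continuous and bounded away from zero. We use neither assumption.

\textbf{\textit{Anonymization Mechanism:}}
A uniformly random permutation $\Pi$ of $\{1,\dots,n\}$, independent of all parameters and traces, assigns the pseudonyms. The released collection $\bY$ is defined by $\bY_{\Pi(u)}=\bX_u$.

\textbf{\textit{Adversary Model:}}
The adversary knows the model and sees $\bW$ and $\bY$, but sees neither $\Pi$ nor the parameters.

The two definitions below are those of~\cite{source}. By symmetry, whatever is proved for user $1$ holds for each user.

\begin{define}
User $1$ has \emph{no privacy} at time $k$ if some estimator $\widetilde{X_1(k)}$ computed from $(\bW,\bY)$ satisfies
\[
\PP\big(\widetilde{X_1(k)}\ne X_1(k)\big)\to0 .
\]
\end{define}

\begin{define}
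User $1$ has \emph{perfect anonymity} if
\[
H(\Pi(1)\mid\bW,\bY)\to\infty .
\]
\end{define}

\section{Two-State and $r$-State i.i.d.\ Models}
\label{sec:iid}
Here the data points of user $u$ are i.i.d.\ with a positive probability vector $p_u$ on $\{0,\dots,r-1\}$. Thus
\[
\bp_u=[p_u(1),\dots,p_u(r-1)]^T,\qquad d=r-1 .
\]
The two-state model is the case $r=2$.

\subsection{Perfect Anonymity Analysis}
Our first theorem says that one short trace is enough to protect a user. It contains~\cite[Theorems 1 and 3]{source}.

\begin{thm}\label{iid_perfect}
In the i.i.d.\ model, there is a constant $C$ depending only on $r$ such that
\begin{equation}
H(\Pi(1)\mid\bW,\bY)\ge\log n-\frac d2\log t-C .
\label{eq:main}
\end{equation}
In particular, if
\begin{itemize}
\item $\min(m,l)/n^{\frac{2}{r-1}}\to0$,
\end{itemize}
then user $1$ has perfect anonymity.
\end{thm}

\begin{proof}
\textit{\textbf{First Step: reduction to one user.}}
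Relabeling the users shows that $H(\Pi(u)\mid\bW,\bY)$ is the same for every $u$. The triples $(\Pi,\bW,\bY)$ and $(\Pi,\bW,\bX)$ determine each other, and each $\bY_v$ has the law of $\bX_1$. Using subadditivity of entropy twice,
\begin{align*}
&nH(\Pi(1)\mid\bW,\bY)\ge H(\Pi\mid\bW,\bY)\\
&\quad=H(\Pi,\bW,\bX)-H(\bW,\bY)\\
&\quad\ge\log n!+nH(\bW_1,\bX_1)-nH(\bW_1)-nH(\bX_1).
\end{align*}
Since $n!\ge(n/e)^n$, this gives
\begin{equation}
H(\Pi(1)\mid\bW,\bY)\ge\log n-1-I(\bW_1;\bX_1).
\label{eq:count}
\end{equation}

\textit{\textbf{Second Step: rounding.}}
Put $N=\lceil\sqrt t\,\rceil$. For a positive probability vector $p$ with $r$ entries and largest entry $p_*$, define
\[
a(i)=\Big\lceil N\sqrt{p(i)/p_*}\,\Big\rceil,\qquad
b(i)=\frac{p_*\,a(i)^2}{N^2},
\]
and call $q=b/\sum_ib(i)$ the \emph{rounding} of $p$. The factor $p_*$ cancels, so $q$ depends only on $a$. The entries of $a$ lie in $\{1,\dots,N\}$, and one of them equals $N$. Hence
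\begin{equation}
q\text{ takes at most }rN^{r-1}\text{ values.}
\label{eq:size}
\end{equation}
Also $0\le\sqrt{b(i)}-\sqrt{p(i)}\le1/N$, and therefore $0\le b(i)-p(i)\le2\sqrt{b(i)}/N$. Applying $\log x\le x-1$ to each logarithm and using $\sum_ip(i)=1$,
\begin{align}
D(p\|q)&=\sum_ip(i)\log\frac{p(i)}{b(i)}+\log\sum_ib(i)\nonumber\\
&\le\sum_i\Big(\frac{p(i)^2}{b(i)}-2p(i)+b(i)\Big)\nonumber\\
&=\sum_i\frac{(b(i)-p(i))^2}{b(i)}\le\frac{4r}{N^2}\le\frac{4r}{t}.
\label{eq:div}
\end{align}

\textit{\textbf{Third Step: the information in one trace.}}
Let $\bZ$ be one of $\bX_1,\bW_1$ having length $t$, and let $P_{\bp_1}$ be its law given $\bp_1$. Let $q$ be the rounding of $p_1$, and let $Q_q$ be the law of $t$ i.i.d.\ samples from $q$. The two traces are independent given $\bp_1$, so data processing yields
\begin{align}
I(\bW_1;\bX_1)&\le I(\bp_1;\bZ)\nonumber\\
&\le H(q)+H(\bZ\mid q)-H(\bZ\mid\bp_1)\nonumber\\
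&\le H(q)+\EE\log\frac{P_{\bp_1}(\bZ)}{Q_q(\bZ)} .
\label{eq:twopart}
\end{align}
The last line uses Gibbs' inequality, $H(\bZ\mid q)\le-\EE\log Q_q(\bZ)$, which holds for any family of laws $Q_q$ indexed by $q$.

By~\eqref{eq:size} and $N\le2\sqrt t$, the first term of~\eqref{eq:twopart} is at most $\frac d2\log t+\log(r2^d)$. The second equals $t\,\EE D(p_1\|q)$, which is at most $4r$ by~\eqref{eq:div}. Substituting into~\eqref{eq:count} proves~\eqref{eq:main}.
\end{proof}

\subsection{No Privacy Analysis}
When both traces are long, the adversary recovers the entire actual trace of user $1$. The next theorem contains~\cite[Theorems 2 and 4]{source}.

\begin{thm}\label{iid_no}
In the i.i.d.\ model, if
\begin{itemize}
\item $\min(m,l)/n^{\frac{2}{r-1}}\to\infty$,
\end{itemize}
then user $1$ has no privacy at any time $k\le m$.
\end{thm}

\begin{proof}
For a trace $\bZ$, let $\overline{\bZ}\in\mathbb{R}^d$ list the empirical frequencies of $1,\dots,r-1$. The adversary chooses a pseudonym $v$ minimizing $\|\overline{\bY_v}-\overline{\bW_1}\|$ and outputs $Y_v(k)$.

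Set $\Delta_n=t^{-1/4}n^{-1/(2d)}$. Since $t/n^{2/d}\to\infty$,
\begin{equation}
t\Delta_n^2\to\infty\qquad\text{and}\qquad n\Delta_n^d\to0 .
\label{eq:delta}
\end{equation}
We show that, with probability tending to one,
\begin{enumerate}
\item $\|\overline{\bX_1}-\bp_1\|\le\Delta_n$ and $\|\overline{\bW_1}-\bp_1\|\le\Delta_n$;
\item $\|\overline{\bX_u}-\bp_1\|>3\Delta_n$ for all $u\ne1$.
\end{enumerate}
When both hold, $\overline{\bX_1}$ is within $2\Delta_n$ of $\overline{\bW_1}$ and no other $\overline{\bX_u}$ is. Then $v=\Pi(1)$ and $\bY_v=\bX_1$.

\textit{\textbf{First Step: user $1$.}}
Given $\bp_1$, each coordinate of $\overline{\bX_1}-\bp_1$ and of $\overline{\bW_1}-\bp_1$ has mean zero and variance at most $1/t$. By Chebyshev's inequality, 1) fails with probability at most $2d/(t\Delta_n^2)\to0$.

\textit{\textbf{Second Step: the other users.}}
For $u\ne1$, the parameter $\bp_1$ is independent of $\overline{\bX_u}$. Condition on $\overline{\bX_u}$. By~\eqref{eq:density}, the probability that $\bp_1$ lies in the cube of side $6\Delta_n$ centered at $\overline{\bX_u}$ is at most $\delta_2(6\Delta_n)^d$. Hence 2) fails with probability at most $n\delta_2(6\Delta_n)^d\to0$.
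\end{proof}

\section{$r$-State Markov Chain Model}
\label{sec:markov}
Now the traces of user $u$ follow an irreducible, aperiodic Markov chain with transition probabilities $p_u(i,j)$, which are positive exactly on a common edge set $E$. Let $r_i$ be the number of edges leaving state $i$. The vector $\bp_u$ lists the probabilities of a fixed choice of $r_i-1$ of these edges for each $i$, so
\[
d=\sum_i(r_i-1)=|E|-r .
\]
The initial laws of the two traces are arbitrary and may depend on $\bp_u$. This includes both a fixed start and a stationary start.

\subsection{Perfect Anonymity Analysis}
Rounding the transition matrix row by row gives the next theorem, which contains~\cite[Theorem 5]{source}.

\begin{thm}\label{markov_perfect}
In the Markov chain model,~\eqref{eq:main} holds with $d=|E|-r$ and a constant $C$ depending only on $r$. In particular, if
\begin{itemize}
\item $\min(m,l)/n^{\frac{2}{|E|-r}}\to0$,
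\end{itemize}
then user $1$ has perfect anonymity.
\end{thm}

\begin{proof}
Round each row of $p_1$, viewed as a positive vector with $r_i$ entries, to obtain a transition matrix $q$. Let $Q_q$ be the law of a length-$t$ chain with this matrix and a uniform initial state. Inequalities~\eqref{eq:count} and~\eqref{eq:twopart} still hold, since neither used independence over time.

By~\eqref{eq:size}, $q$ takes at most $\prod_ir_iN^{r_i-1}\le r^rN^d$ values, so $H(q)\le\frac d2\log t+\log(r^r2^d)$, where $d\le r^2$. The log-likelihood ratio in~\eqref{eq:twopart} has one term for the initial state, with mean at most $\log r$, and one term for each transition. Given $\bp_1$ and the current state $i$, a transition term has mean $D(p_1(i,\cdot)\|q(i,\cdot))$, which is at most $4r/t$ by~\eqref{eq:div}. The second term of~\eqref{eq:twopart} is thus at most $\log r+4r$, and~\eqref{eq:count} gives~\eqref{eq:main}.
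\end{proof}

\subsection{No Privacy Analysis}
The same attack works with transition frequencies. The last theorem contains~\cite[Theorem 6]{source}.

\begin{thm}\label{markov_no}
In the Markov chain model, if
\begin{itemize}
\item $\min(m,l)/n^{\frac{2}{|E|-r}}\to\infty$,
\end{itemize}
then user $1$ has no privacy at any time $k\le m$.
\end{thm}

\begin{proof}
For a trace $\bZ$, let $M_{ij}$ count its transitions from $i$ to $j$, and let $M_i=\sum_jM_{ij}$. Let $\overline{\bZ}$ list the ratios $M_{ij}/M_i$ over the $d$ chosen edges, with $0/0=0$. Use the attack and the radius $\Delta_n$ from the proof of Theorem~\ref{iid_no}. The second step of that proof used only~\eqref{eq:density} and independence between users, so only claim 1) needs a new argument.

Fix the value of $\bp_1$ and an edge $(i,j)$. Let $\bZ$ be $\bX_1$ or $\bW_1$, and let $s\ge t$ be its length. Then $S=M_{ij}-p_1(i,j)M_i$ can be written as
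\[
S=\sum_{h=1}^{s-1}\mathbf 1_{\{Z(h)=i\}}\big(\mathbf 1_{\{Z(h+1)=j\}}-p_1(i,j)\big).
\]
The $h$th term lies in $[-1,1]$ and has mean zero given $Z(1),\dots,Z(h)$. The terms are therefore orthogonal, and $\EE[S^2\mid\bp_1]\le s$.

The ergodic theorem~\cite[Section 1.10]{norris} states that in a finite irreducible chain, from every starting state, the fraction of time spent at $i$ converges almost surely to the stationary probability $\mu_i>0$. Together with Chebyshev's inequality and~\eqref{eq:delta}, it gives
\begin{align*}
&\PP\big(|M_{ij}/M_i-p_1(i,j)|>\Delta_n\mid\bp_1\big)\\
&\quad\le\PP\big(M_i<\tfrac12\mu_is\mid\bp_1\big)
+\PP\big(|S|>\tfrac12\mu_is\Delta_n\mid\bp_1\big)\\
&\quad\le o(1)+\frac{4}{\mu_i^2\,t\Delta_n^2}\to0 .
\end{align*}
This holds for every value of $\bp_1$, so bounded convergence removes the conditioning. A union bound over the $d$ edges and the two traces proves claim 1).
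\end{proof}

\section{Conclusion}
\label{conclusion}
For both i.i.d.\ and Markov traces with $d$ free parameters, users have perfect anonymity when $\min(m,l)/n^{2/d}\to0$ and no privacy when this ratio tends to infinity. These two regions contain those of~\cite{source}. We do not determine the behavior when the ratio stays of constant order.

Each direction comes down to a computation about one user. Below the threshold, a trace of length $t$ carries at most $\frac d2\log t+O(1)$ nats about its owner's parameter, which falls short of the $\log n$ nats in a pseudonym. Above it, the user's two traces locate that parameter to within a cube of volume $o(1/n)$, which the estimates of the other users are unlikely to enter.

\end{document}
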